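\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathcal{M}_{\mathbf{d},\sigma}}

\title{One Path at a Time:\\ A Short Proof of Finite Identifiability\\ for Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep Multi-Layer Perceptrons (MLPs) whose activation is a generic polynomial of large degree. Shahverdi, Marchetti and Kohn proved that the function computed by such a network generically determines its weights up to finitely many choices, so that the neuromanifold has one dimension per weight. We give an elementary one-page proof of their theorem. By Hermite interpolation, we build an activation that sends each of finitely many inputs along a single path through the network. The Jacobian of the resulting outputs is then a triangular matrix with non-zero diagonal. The argument covers every architecture, and it needs no result on monomial networks or on linear independence of powers of polynomials.
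\end{abstract}

\section{Introduction}

As the weights of a neural network vary, the function it computes sweeps out a space known as the \emph{neuromanifold}. The \emph{identifiability} problem asks how much of the weights can be recovered from a point of this space. For an MLP, the order of the hidden neurons is always lost, so the best one can hope for is a finite ambiguity. When the ambiguity is finite for generic weights, the dimension of the neuromanifold is as large as the parameter count allows.

The main result of \citet[Theorem~4.1]{razor} states that this happens when the activation is a generic polynomial of sufficiently large degree and the input and hidden layers have width at least two. The previous proofs known to us go through a theorem on linear independence of powers or compositions of polynomials, which serves to compare two networks computing the same function.

In this work, we avoid that comparison. It is enough to exhibit one activation and one choice of weights for which the parametrization has a full-rank Jacobian. On finitely many inputs, the Jacobian involves only finitely many values and slopes of the activation, and a polynomial of large degree lets us prescribe all of them. The proof has two steps:

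\medskip
\noindent\textbf{Triangularity:} To each weight we assign one input and one path containing the corresponding edge. We choose the values of the activation so that this input travels along its path only, and the slopes so that the gradient, flowing backwards, stops at that edge. This makes the Jacobian triangular and invertible (Lemma~\ref{lem:tri}).

\medskip
\noindent\textbf{Identifiability:} The Jacobian determinant is thus a non-zero polynomial in the activation and the weights. A standard argument, which we include, gives finite generic fibers and the dimension of the neuromanifold (Theorem~\ref{thm:main}).

\section{Related Work}\label{sec:related}

\paragraph{Identifiability of polynomial networks.}
\citet{kileel} posed the dimension problem for MLPs with monomial activations, and it was solved in large degree by \citet{finkel} and \citet{usevich}. The proof of \citet{razor} builds on the monomial case. It uses a very sparse activation to isolate several monomial networks inside the given one, intersects their fibers, and solves the resulting binomial equations by toric methods. We keep its opening step, namely that one good activation implies that a generic one is good, and replace the rest. For other models, see \citet{fefferman} and \citet{grohs} on $\tanh$ networks, and \citet{resnets} on polynomial residual networks.

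\paragraph{Linear independence of compositions.}
\citet{kmmm} reduced identifiability up to permutations, for generic activations vanishing at the origin, to a conjecture on linear independence of polynomial compositions. \citet{changhendi} proved that conjecture using deformations of rational curves and Riemann--Roch. Their conclusion is stronger than finiteness.

For finiteness alone, the shortest earlier route we know starts from the activation $(x+1)^r-1$ of \citet[Example~3.7 and Section~4]{kmmm}. The theorem of \citet{newman} on powers of polynomials gives the required linear independence for this activation. An induction on the depth, in which inactive and redundant neurons are pruned, then gives identifiability. Finally, one converts finiteness of fibers into a rank condition and passes to generic activations as above. Our proof replaces the Newman--Slater theorem, the induction over networks and the conversion by a direct computation of one Jacobian matrix.

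\paragraph{Paths and designed activations.}
The ingredients of our construction have precedents. \citet{kileel} compute dimensions of neuromanifolds by backpropagation at sample inputs. Expansions of the Jacobian over paths are used for ReLU networks by \citet{neyshabur} and \citet{bona}. An activation built to perform unrelated tasks on different parts of the real line appears in the approximation theory of \citet{maiorov}, and polynomial interpolation at distinct points is a classical way to prove genericity statements \citep{sauer}. Our contribution is to combine these ideas into a triangular Jacobian.

\section{Background}

This section fixes notation and collects the textbook facts that we use.

\subsection{Genericity and Interpolation}\label{sec:gen}

A property holds for a \emph{generic} point of a real vector space if it holds outside the zero set of some non-zero polynomial, that is, on a non-empty Zariski-open set. Such a zero set has empty Euclidean interior. We identify $\sigma(x)=a_0+\dots+a_rx^r$ with its coefficient vector in $\R^{r+1}$.

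We use \emph{Hermite interpolation} in the following form: at $s$ distinct real points, the values and first derivatives of a polynomial of degree less than $2s$ can be prescribed arbitrarily. Indeed, a non-zero polynomial of that degree cannot have $s$ double roots, so the linear map recording these $2s$ numbers is injective, and hence bijective.

\subsection{Neuromanifolds of MLPs}

Fix $L\geq 2$, positive integers $\mathbf d=(d_0,\dots,d_L)$, and a polynomial $\sigma$, which acts on vectors entry by entry. Put
\[
\mathcal W=\bigoplus_{i=1}^L\R^{d_i\times d_{i-1}},\qquad n=\dim\mathcal W=\sum_{i=1}^L d_id_{i-1}.
\]

\begin{defn}
The \emph{MLP} with weights $\W=(W_1,\dots,W_L)\in\mathcal W$ is the function
\[
f_\W=W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_1 .
\]
The \emph{neuromanifold} $\M$ is the image of the map $\varphi\colon\W\mapsto f_\W$, and the \emph{fiber} at $\W$ is $\varphi^{-1}(f_\W)$.
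\end{defn}

The image of a semi-algebraic set under a polynomial map is semi-algebraic, and its dimension is at most that of the original set \citep[Proposition~2.2.7 and Theorem~2.8.8]{bcr}. This applies to $\varphi$, which is a polynomial map into a finite-dimensional space of polynomial functions.

\subsection{Backpropagation}

We view the network as a directed graph whose $n$ edges carry the weights. We label the edges $1,\dots,n$, layer by layer starting from the input, so that \emph{labels increase along every path}. The weight of an edge $e\colon u\to v$ is written $w_e$ or $w_{u\to v}$.

Given an input $x$, let $h_u$ be the value emitted by the neuron $u$, and let $z_v=\sum_{u\to v}w_{u\to v}h_u$ be the value received by $v$. Thus $h_u$ is a coordinate of $x$ if $u$ is an input neuron, and $h_u=\sigma(z_u)$ if $u$ is hidden. The coordinates of $f_\W(x)$ are the values $z_o$ at the output neurons $o$. The chain rule reads
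\begin{equation}\label{eq:chain}
\frac{\partial z_o}{\partial w_{u\to v}}
= h_u\sum_{v=v_0\to\dots\to v_m=o}\ \prod_{i=0}^{m-1}\sigma'(z_{v_i})\,w_{v_i\to v_{i+1}},
\end{equation}
where the sum runs over the paths from $v$ to $o$. The sum equals $1$ if $v=o$, and $0$ if $v$ is another output neuron.

\section{Results}

We first prove the theorem and then discuss the degree bound.

\subsection{Identifiability of MLPs}

The following statement contains Theorem~4.1 of \citet{razor}, which assumes in addition that $d_0,\dots,d_{L-1}>1$.

\begin{thm}\label{thm:main}
Let $\mathbf d$ be any architecture, and let $\sigma$ be a generic polynomial of degree $r\geq 2n^2-1$. Then the fiber of $\varphi$ at a generic $\W\in\mathcal W$ is finite, and
\[
\dim\M=n=\sum_{i=1}^L d_id_{i-1}.
\]
\end{thm}

We observe the network through $n$ scalar evaluations. For each $k=1,\dots,n$, choose a path $\pi_k$ from the input layer to the output layer that contains the edge $k$. Let $x_k$ be the input equal to $2^k$ at the first neuron of $\pi_k$ and to $0$ elsewhere. Let $F_k(\W)$ be the coordinate of $f_\W(x_k)$ at the last neuron of $\pi_k$. For each $\sigma$, this defines a polynomial map
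\[
F=(F_1,\dots,F_n)\colon\mathcal W\to\R^n,
\]
which is $\varphi$ followed by a linear map. We denote its Jacobian matrix at $\W$ by $\J_\W F$.

\begin{lemm}\label{lem:tri}
There are weights $\W$ and a polynomial $\sigma$ of degree less than $2n^2$ for which $\J_\W F$ is upper triangular with non-zero diagonal entries.
\end{lemm}

\begin{proof}
Take $w_e=2e-1$. Since these are distinct odd integers, the $n^2$ numbers $2^kw_e$, for $1\leq k,e\leq n$, are distinct. By Hermite interpolation, there is a polynomial $\sigma$ of degree less than $2n^2$ such that
\begin{equation}\label{eq:hermite}
\sigma(2^kw_e)=\begin{cases}2^k&\text{if } e\in\pi_k,\\ 0&\text{otherwise,}\end{cases}
\qquad
\sigma'(2^kw_e)=\begin{cases}1&\text{if } e\in\pi_k\text{ and } e\geq k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Fix $k$ and feed $x_k$ to the network.

\emph{Forward pass.} We claim that, in each of the layers $0,\dots,L-1$, the neuron on $\pi_k$ emits $2^k$ and all others emit $0$. This is true of the input layer. Suppose that it is true of a layer $i<L-1$, and let $u$ be its neuron on $\pi_k$. A neuron $v$ of the next layer then receives
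\begin{equation}\label{eq:pre}
z_v=2^kw_{u\to v},
\end{equation}
and the edge $u\to v$ belongs to $\pi_k$ exactly when $v$ lies on $\pi_k$. So the claim for layer $i+1$ follows from \eqref{eq:hermite}. Moreover, \eqref{eq:hermite} and \eqref{eq:pre} give the slope at every hidden neuron $v$: we have $\sigma'(z_v)=1$ if $\pi_k$ enters $v$ by an edge with label at least $k$, and $\sigma'(z_v)=0$ otherwise.

\emph{Backward pass.} Apply \eqref{eq:chain} to an edge $e\colon u\to v$ and the last neuron $o$ of $\pi_k$. Off $\pi_k$, all emitted values and all slopes vanish. A non-zero term therefore requires $u,v_0,\dots,v_m$ to lie on $\pi_k$. In that case $e\in\pi_k$, and $v_0\to\dots\to v_m$ is the part of $\pi_k$ after $e$. If $e<k$, then $e$ precedes the edge $k$ on $\pi_k$, so $v$ is hidden and the factor $\sigma'(z_v)$ is $0$. If $e\geq k$, then all slopes in the term equal $1$. Hence
\[
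\frac{\partial F_k}{\partial w_e}=0\quad\text{for all } e<k,
\qquad\text{and}\qquad
\frac{\partial F_k}{\partial w_k}=2^k\prod_{g\in\pi_k,\ g>k}w_g\neq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\W^*$ be the weights from Lemma~\ref{lem:tri}. The determinant of $\J_{\W^*}F$ is a polynomial in the coefficients $a_0,\dots,a_r$ of $\sigma$. It is non-zero by the lemma, since $r\geq 2n^2-1$. Thus a generic $\sigma$ satisfies $a_r\det\J_{\W^*}F\neq0$, and we fix such a $\sigma$. By the inverse function theorem, $F(\mathcal W)$ contains an open ball of $\R^n$. The polynomial surjections $\mathcal W\to\M\to F(\mathcal W)$ now give $n\geq\dim\M\geq n$.

It remains to prove finiteness. Any $n+1$ polynomials in $n$ variables are algebraically dependent. So, for each edge $e$, there is a non-zero polynomial $Q_e(y_1,\dots,y_n,t)$ such that
\[
Q_e(F(\W),w_e)=0\qquad\text{for all }\W\in\mathcal W.
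\]
Let $c(y)$ be the product of the leading coefficients of $Q_1,\dots,Q_n$ with respect to $t$. Since $F(\mathcal W)$ contains a ball, $c\circ F$ is not the zero polynomial, and a generic $\W$ satisfies $c(F(\W))\neq0$. If $\W'$ lies in the fiber at such a $\W$, then $F(\W')=F(\W)$. Each weight $w'_e$ is then a root of the non-zero univariate polynomial $Q_e(F(\W),t)$, which leaves finitely many possibilities for $\W'$.
\end{proof}

Appendix~\ref{app:example} carries out the construction for a small network.

\begin{rmk}
The proof shows that the generic fiber of $F$ is already finite. Thus $n$ explicit scalar evaluations, chosen independently of $\sigma$ and $\W$, determine $n$ generic weights up to finitely many choices.
\end{rmk}

\begin{rmk}
All nodes in \eqref{eq:hermite} are positive, so we may add the conditions $\sigma(0)=\sigma'(0)=0$ at the cost of two degrees. For $r\geq 2n^2+1$, the theorem therefore also holds when $\sigma$ is generic among the polynomials of degree $r$ that vanish at the origin.
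\end{rmk}

\subsection{The Degree Bound}

The theorem of \citet{razor} asks only that $r$ be large in terms of $\mathbf d$. After its statement, the authors note that $r>(12D)^{2(L-1)^{L-1}}$ suffices, where $D=\max\{d_1,\dots,d_{L-1}\}$. A more careful count in our construction gives a smaller threshold for every architecture. Let $N=d_1+\dots+d_{L-1}$ be the number of hidden neurons, and let $n_0$ be the number of weights of the architecture $(1,d_1,\dots,d_{L-1},1)$.

\begin{prop}\label{prop:degree}
Theorem~\ref{thm:main} holds for every $r\geq 2Nn_0-1$. Moreover, $2Nn_0<(12D)^{2(L-1)^{L-1}}$.
\end{prop}

We prove this refinement in Appendix~\ref{app:degree}.

\section{Conclusions, Limitations, and Future Work}

We have derived finite identifiability of MLPs with a generic polynomial activation, and the dimension of their neuromanifolds, from a single triangular matrix. The method has two limitations.

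\paragraph{Description of the fibers.}
A rank computation shows that generic fibers are finite, but it does not list their elements. In particular, we do not reprove the theorem of \citet{changhendi}, which determines exactly which weights are identifiable up to permutations. The results of \citet{razor} on singularities and on convolutional networks are also outside our scope.

\paragraph{Activations of small degree.}
Our threshold grows with the depth, because every input uses its own interpolation nodes in every layer. The approaches via linear independence in Section~\ref{sec:related} give thresholds that are quadratic in the width and independent of the depth. It would be interesting to know whether sharing nodes among inputs and layers can achieve the same.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:degree}}\label{app:degree}

\begin{proof}
For each $k$, the proof of Lemma~\ref{lem:tri} uses \eqref{eq:hermite} only at the numbers \eqref{eq:pre}, of which there is one per hidden neuron. Apply this to the architecture $(1,d_1,\dots,d_{L-1},1)$, and write $G$ for its map $F$. Interpolating at these $Nn_0$ nodes alone, we obtain weights $\mathbf V$ and an activation of degree less than $2Nn_0$ for which $\J_{\mathbf V}G$ is invertible.

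Now return to the architecture $\mathbf d$, with the same activation. For $1\leq i\leq d_L$ and $1\leq j\leq d_0$, consider the linear map
\[
p_{ij}(\W)=\bigl(W_1[:,j],\,W_2,\dots,W_{L-1},\,W_L[i,:]\bigr).
\]
The network with weights $p_{ij}(\W)$ computes the $i$-th coordinate of $f_\W$ on the $j$-th coordinate axis. Hence every component of $G\circ p_{ij}$ is a coordinate of $f_\W$ at a fixed input.

Define $\W^*$ from $\mathbf V$ by repeating the column $V_1$ and the row $V_L$, so that $p_{ij}(\W^*)=\mathbf V$ for all $i,j$. At $\W^*$, the differential of $(G\circ p_{ij})_{i,j}$ has kernel $\bigcap_{i,j}\ker p_{ij}=0$. Therefore some $n$ of its components have an invertible Jacobian at $\W^*$. With these components as $F$, the proof of Theorem~\ref{thm:main} applies to every $r\geq 2Nn_0-1$.

Finally, if $L=2$, then $2Nn_0=4D^2<(12D)^2$. If $L\geq3$, then $N\leq(L-1)D$ and $n_0\leq LD^2$, so
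\[
2Nn_0\leq 2L(L-1)D^3<(12D)^{2(L-1)}\leq(12D)^{2(L-1)^{L-1}}.\qedhere
\]
\end{proof}

\section{Explicit Example}\label{app:example}

Let $\mathbf d=(1,2,1)$, so that
\[
f_\W(x)=w_3\,\sigma(w_1x)+w_4\,\sigma(w_2x).
\]
The paths are $\pi_1=\pi_3=\{1,3\}$ and $\pi_2=\pi_4=\{2,4\}$, the inputs are $2,4,8,16$, and the weights of Lemma~\ref{lem:tri} are $(1,3,5,7)$. On the $k$-th input, the two hidden neurons receive $2^k$ and $3\cdot2^k$. At these points, \eqref{eq:hermite} prescribes
\[
\begin{array}{c|cc|cc|cc|cc}
z&2&6&4&12&8&24&16&48\\\hline
\sigma(z)&2&0&0&4&8&0&0&16\\
\sigma'(z)&1&0&0&1&0&0&0&0
\end{array}
\]
The gradient of $f_\W(x)$ with respect to the weights is $\bigl(5x\,\sigma'(x),\ 7x\,\sigma'(3x),\ \sigma(x),\ \sigma(3x)\bigr)$. Evaluating it at the four inputs gives
\[
\J_\W F=
\begin{bmatrix}
10&0&2&0\\
0&28&0&4\\
0&0&8&0\\
0&0&0&16
\end{bmatrix}.
\]

\end{document}
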